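\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fN}{\mathcal{N}_\varepsilon}
\newcommand{\fB}{\mathcal{B}_{\varepsilon,\alpha}}
\newcommand{\vA}{\bm{A}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vt}{\bm{\theta}}

\title{A Short Proof of the Approximation Theorem\\ for Multiscale Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

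\begin{document}
\maketitle

\begin{abstract}
A neural network (NN) can be fitted to a regularized Green's function by making the residual of its equation small. Hao, Li, Xi, Xu and Yang bound this residual uniformly, at the rate $\sqrt{d/n}$ for $n$ neurons in dimension $d$, while controlling the size of the parameters. In this paper, we give a short and self-contained proof of their theorem. The gradient of the sampling error is estimated at one point at a time, and Jensen's inequality turns this into a uniform bound. No symmetrization, contraction inequality or covering number is needed. The proof lowers the constant from $8$ to $7$, closes a gap concerning the constant part of the error, and extends to variable diffusion coefficients.
\end{abstract}

\noindent\textbf{Key words.} Barron space, Green's function, uniform approximation, Morrey's inequality, multiscale neural networks

\medskip
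\noindent\textbf{AMS subject classifications.} 41A25, 65N80, 68T07

\section{Introduction}

The Green's function of a linear partial differential equation (PDE) gives the solution for every source term by one integration, which makes it an attractive target for neural networks (NNs). Since it is singular on the diagonal, one often replaces the point source by a narrow Gaussian and trains the network on the resulting equation \cite{teng,hao}. The residual should then be measured in the uniform norm, because an averaged norm can overlook the thin region where the Gaussian is large.

Specifically, for a nonempty open set $\Omega\subset[0,1]^d$, $\vz=(\vx,\vy)\in\Omega\times\Omega$ and $\varepsilon\in(0,1]$, let
\[
\fL\phi=\nabla_{\vx}\cdot(\vA(\vx)\nabla_{\vx}\phi),\qquad
\fN(\vz)=(\varepsilon\sqrt\pi)^{-d}\exp\bigl(-\|\vx-\vy\|_2^2/\varepsilon^2\bigr).
\]
In \cite{hao}, Hao, Li, Xi, Xu and Yang solve $\fL\phi\approx\fN$ with a multiscale NN (MSNN) $\phi=\phi_1+\phi_2$. Its large-scale part is
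\begin{equation}\label{eq:net}
\phi_1(\vz)=\frac1n\sum_{i=1}^n a_i\sigma_\varepsilon(\vw_i\cdot\vz+b_i),\qquad
\sigma_\varepsilon(t)=\varepsilon^\alpha\sigma(t/\varepsilon),
\end{equation}
and its small-scale part $\phi_2$ has the same form with $\varepsilon=1$. Their main result \cite[Theorem~1]{hao} provides a network with uniform residual at most $8M\varepsilon^{\alpha-3}\|\fN\|_{\fB}\sqrt{2d/n}$ and mean squared neuron size at most $3\|\fN\|_{\fB}^2$. Here $M$ is a Lipschitz constant and $\|\cdot\|_{\fB}$ is a Barron-type norm, both recalled in Section~\ref{sec:barron}.

Results of this kind are proved by sampling neurons at random, following Maurey \cite{pisier} and Barron \cite{barron}. The difficulty is to control the error at all points at once. In \cite[Theorem~12]{emww}, this is done for ReLU networks through Rademacher complexity: one symmetrizes, removes the activation by the contraction inequality \cite[Theorem~4.12]{lt}, and bounds the remaining linear process. This is the simplest earlier route that we know. In \cite{hao}, the authors follow it, carry out the contraction neuron by neuron, and intersect two events to obtain the parameter bound. A Rademacher comparison also underlies the recent Hilbert space results of \cite{sonoda}. In \cite{kb}, stratified sampling and Dudley's entropy integral \cite{dudley} give better exponents for ReLU networks. The work closest to ours in method is \cite[Section~2]{gonon}, where uniform Monte Carlo errors are deduced from moments of the error and its gradient, using a Sobolev embedding and the Kahane--Khintchine inequality.

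We also work with the gradient, but use exponential moments. \emph{The key observation is that an average over a subcube of side $t$ costs only $2d\log(1/t)$ in the exponent, and this cost is integrable over $0<t<1$.} The uniform error is therefore controlled by a single integral over the cube. Its expectation involves only sums of bounded independent real random variables, so suprema of random processes never have to be compared.

The ingredients are classical. Averaging along segments is the standard proof of Morrey's inequality (cf.\ \cite[Lemma~7.16]{gt}), and controlling a random function by an exponential integral is the idea of Garsia, Rodemich and Rumsey \cite{grr}. Rescaling all neurons to a common size is a standard device for Barron spaces \cite{emw,cll}. We also use the decomposition of a centered law into two-point laws, familiar from the Skorokhod embedding \cite[Chapter~14]{kallenberg}.

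The contributions of this paper are the following:
\begin{itemize}
\item We prove \cite[Theorem~1]{hao} under its original hypotheses, for every $n\ge1$, with $7$ in place of $8$. Apart from basic real analysis, the only tool is Hoeffding's lemma, whose proof is included. The two-scale result \cite[Theorem~2]{hao} follows as a corollary.
\item We control the constant part of the error. The hypotheses bound the increments of a neuron and not its values, and for this reason an intermediate estimate in \cite{hao} can fail. A convex combination of two samples removes the constant exactly.
\item We need only ordinary Lipschitz continuity, with no ridge structure. After a change of weight in the norm, the theorem therefore covers variable diffusion coefficients, which the original assumption excludes.
\end{itemize}

Section~\ref{sec:pre} collects notation and two facts about real random variables. Section~\ref{sec:msnn} contains the theorem and its proof. Section~\ref{sec:ex}, which the proof does not use, explains the last two points above, and Section~\ref{sec:con} concludes.

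\section{Preliminaries}\label{sec:pre}
This section fixes the notation and proves the two scalar lemmas that we need.

\subsection{Notations}
\begin{enumerate}
\item Bold letters denote vectors and matrices. We split $\vv\in\R^{2d}$ as $(\vv_{\vx},\vv_{\vy})$, and $\nabla\cdot\vA$ is the vector with $j$-th entry $\sum_i\partial_iA_{ij}$.
\item We set $D=2d$ and $Q=[0,1]^D$. For continuous $F:Q\to\R$, we write $\overline F=\int_QF$ and $\|F\|_\infty=\max_Q|F|$.
\item We call $F$ \emph{$L$-Lipschitz} if $|F(\vz_1)-F(\vz_2)|\le L\|\vz_1-\vz_2\|_\infty$. Such a function is differentiable almost everywhere, with $\|\nabla F\|_1\le L$.
\end{enumerate}

\subsection{Two facts about real random variables}

\begin{lem}[Hoeffding \cite{hoeffding}]\label{lem:hoeffding}
If $|X|\le L$, then $\E e^{t(X-\E X)}\le e^{t^2L^2/2}$ for all $t\in\R$.
\end{lem}
\begin{proof}
The logarithm of the left side and its derivative vanish at $t=0$. Its second derivative is the variance of $X$ under the probability density $e^{tX}/\E e^{tX}$, which is at most $L^2$.
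\end{proof}

A random variable $Y$ is at most $\E Y$ at some outcome. By mixing two outcomes, we can meet one linear constraint as well.

\begin{lem}\label{lem:two}
Let $X,Y$ be integrable with $\E X=0$. There are outcomes $\omega,\omega'$ and $\tau\in[0,1]$ such that
\[
\tau X(\omega)+(1-\tau)X(\omega')=0,\qquad \tau Y(\omega)+(1-\tau)Y(\omega')\le\E Y.
\]
\end{lem}
\begin{proof}
We may assume $\E Y=0$. If $X=0$ almost surely, one outcome suffices. Otherwise, let $(X',Y')$ be an independent copy of $(X,Y)$. The event $S=\{X>0\ge X'\}$ has positive probability, and since $\E X^+=\E X^-$,
\[
\E\bigl[(XY'-X'Y)\mathbf 1_S\bigr]=\E X^+\,\E[Y\mathbf 1_{X\le0}]+\E X^-\,\E[Y\mathbf 1_{X>0}]=0.
\]
Choose $(\omega,\omega')\in S$ at which $XY'-X'Y\le0$, and take $\tau=-X'/(X-X')$.
\end{proof}

\section{Multiscale Neural Networks}\label{sec:msnn}
We first recall the setting of \cite{hao}. We then bound the sampling error for arbitrary Lipschitz functions and deduce the theorem.

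\subsection{Multiscale Barron space}\label{sec:barron}
The following condition on the activation $\sigma$ and the matrix $\vA$ is \cite[Assumption~1]{hao}.

\begin{assump}\label{as}
There is $M\ge0$ such that, for all $\vv\in\R^{D}$ and $b\in\R$, both
\[
P_1(\vz)=\sigma''(\vv\cdot\vz+b)\,\vv_{\vx}^\top\vA(\vx)\vv_{\vx}
\quad\text{and}\quad
P_2(\vz)=\sigma'(\vv\cdot\vz+b)\,(\nabla\cdot\vA(\vx))^\top\vv_{\vx}
\]
satisfy $|P_j(\vz_1)-P_j(\vz_2)|\le M(\|\vv\|_1+|b|)^2\,|\vv\cdot(\vz_1-\vz_2)|$ for $\vz_1,\vz_2\in Q$.
\end{assump}

Fix $\varepsilon\in(0,1]$ and $\alpha\in\R$; the exponent $\alpha$ is called $\alpha^*$ in \cite{hao}. To a neuron $\vt=(a,\vw,b)\in\R^{D+2}$ we attach its image under $\fL$ and its size,
\[
g_{\vt}(\vz)=\fL\bigl[a\sigma_\varepsilon(\vw\cdot\vz+b)\bigr],\qquad
q(\vt)=|a|\,\|\vw\|_1(\|\vw\|_1+|b|)^2.
\]
To \emph{scale} a neuron by $c\in\R$ means to replace $a$ by $ca$. This multiplies $g_{\vt}$ by $c$ and $q(\vt)$ by $|c|$. By the chain rule, $g_{\vt}=a\varepsilon^\alpha(P_1+P_2)$, with $(\vw/\varepsilon,b/\varepsilon)$ in place of $(\vv,b)$. Hence $g_{\vt}=0$ whenever $q(\vt)=0$, and Assumption~\ref{as} gives
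\begin{equation}\label{eq:lip}
g_{\vt}\ \text{ is }\ 2M\varepsilon^{\alpha-3}q(\vt)\text{-Lipschitz on }Q.
\end{equation}
This is our only use of the assumption.

\begin{defi}[\cite{hao}]\label{def}
A probability law $\rho$ on $\R^{D+2}$ \emph{represents} $f:\Omega\times\Omega\to\R$ if $f(\vz)=\E_{\vt\sim\rho}\,g_{\vt}(\vz)$ for all $\vz\in\Omega\times\Omega$. If such a law exists, $f$ is an \emph{$\varepsilon,\alpha$-$\vA(\vx)$-Barron function}, and
\[
\|f\|_{\fB}=\inf\bigl\{(\E_\rho q^2)^{1/2}:\ \rho\text{ represents }f\bigr\}.
\]
For $\varepsilon=1$, nothing depends on $\alpha$, and we write $\|f\|_{\mathcal B_1}$.
\end{defi}

We take these norms to be finite, since the bounds below say nothing otherwise. By \eqref{eq:lip}, a Barron function $f$ is $2M\varepsilon^{\alpha-3}\|f\|_{\fB}$-Lipschitz. In particular,
\begin{equation}\label{eq:pos}
M\|f\|_{\fB}>0\quad\text{if $f$ is not constant.}
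\end{equation}

\subsection{Sampling of Lipschitz functions}
The first lemma is deterministic. It is an exponential form of Morrey's inequality.

\begin{lem}\label{lem:morrey}
For every Lipschitz function $F:Q\to\R$ and every $\lambda>0$,
\[
\lambda\|F-\overline F\|_\infty\le D+\log\int_Qe^{\lambda\|\nabla F\|_1}.
\]
\end{lem}
\begin{proof}
Fix $\vz\in Q$ and let $\mu(t)=\int_QF(\vz+t(\vu-\vz))\,\mathrm d\vu$. This is the mean of $F$ over the cube $Q_t=(1-t)\vz+tQ\subset Q$, which has volume $t^D$. The function $\mu$ is Lipschitz on $[0,1]$, with $\mu(0)=F(\vz)$ and $\mu(1)=\overline F$. For $0<t<1$, we differentiate under the integral, use $\|\vu-\vz\|_\infty\le1$, and apply Jensen's inequality:
\[
\lambda|\mu'(t)|\le\frac1{t^D}\int_{Q_t}\lambda\|\nabla F\|_1
\le\log\Bigl(\frac1{t^D}\int_{Q_t}e^{\lambda\|\nabla F\|_1}\Bigr)
\le D\log\frac1t+\log\int_Qe^{\lambda\|\nabla F\|_1}.
\]
Now integrate in $t$, using $\int_0^1\log(1/t)\,\mathrm dt=1$.
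\end{proof}

The order $\sqrt{D/k}$ in the next lemma is a known consequence of chaining \cite{dudley}. Lemma~\ref{lem:morrey} gives it directly, with a constant small enough for the theorem.

\begin{lem}\label{lem:sample}
Let $h_1,\dots,h_k$ be i.i.d.\ random $L$-Lipschitz functions on $Q$ with $\E\|h_1\|_\infty<\infty$, and let $F=\frac1k\sum_{i=1}^k(h_i-\E h_i)$. Then
\[
\E\|F-\overline F\|_\infty\le2L\sqrt{D/k}.
\]
\end{lem}
\begin{proof}
By Fubini's theorem, at almost every $\vz$ the $h_i$ are almost surely differentiable. At such a point, dominated convergence gives $\nabla F=\frac1k\sum_i(\nabla h_i-\E\nabla h_i)$. For each $\vs\in\{\pm1\}^D$, the variables $\vs\cdot\nabla h_i(\vz)$ are independent and bounded in absolute value by $L$. Lemma~\ref{lem:hoeffding} therefore yields
\[
\E e^{\lambda\|\nabla F(\vz)\|_1}\le\sum_{\vs\in\{\pm1\}^D}\E e^{\lambda\vs\cdot\nabla F(\vz)}\le2^De^{\lambda^2L^2/(2k)}.
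\]
By Lemma~\ref{lem:morrey} and the concavity of the logarithm,
\[
\E\|F-\overline F\|_\infty\le\frac1\lambda\Bigl(D+\log\int_Q\E e^{\lambda\|\nabla F\|_1}\Bigr)\le\frac{2D}\lambda+\frac{\lambda L^2}{2k}.
\]
The infimum of the right side over $\lambda>0$ is $2L\sqrt{D/k}$.
\end{proof}

\subsection{Approximation property of MSNN}
Since $\fN$ is not constant, \eqref{eq:pos} shows that the case $f=\fN$ of the following result contains \cite[Theorem~1]{hao}.

\begin{thm}\label{thm}
Suppose that Assumption~\ref{as} holds. Let $\varepsilon\in(0,1]$ and $\alpha\in\R$, and let $f$ be an $\varepsilon,\alpha$-$\vA(\vx)$-Barron function with $\|f\|_{\fB}>0$. For every $n\ge1$, there is a network $\phi_1$ of the form \eqref{eq:net}, with neurons $\vt_i=(a_i,\vw_i,b_i)$, such that
\begin{equation}\label{eq:main}
\sup_{\Omega\times\Omega}|\fL\phi_1-f|\le\frac{7M\sqrt{2d}\,\|f\|_{\fB}}{\varepsilon^{3-\alpha}\sqrt n}
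\qquad\text{and}\qquad
\frac1n\sum_{i=1}^nq(\vt_i)^2\le3\|f\|_{\fB}^2.
\end{equation}
\end{thm}

\begin{proof}
Choose $\rho$ representing $f$ with $\E_\rho q^2\le\frac65\|f\|_{\fB}^2$. Put $R=\E_\rho q$ and $L=2M\varepsilon^{\alpha-3}R$, so that $0<R^2\le\frac65\|f\|_{\fB}^2$. Since $2\sqrt{10\cdot6/5}=\sqrt{48}<7$, it suffices to achieve
\begin{equation}\label{eq:goal}
\sup_{\Omega\times\Omega}|\fL\phi_1-f|\le L\sqrt{10D/n}
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^nq(\vt_i)^2\le\frac52R^2.
\end{equation}

Draw a neuron from the probability law $(q/R)\,\mathrm d\rho$, scale it by $R/q$, and let $h$ be its image under $\fL$. The scaled neuron has size exactly $R$, so $h$ is $L$-Lipschitz by \eqref{eq:lip}. Moreover, $\E h=\int_{\{q>0\}}g_{\vt}\,\mathrm d\rho=f$ on $\Omega\times\Omega$. For any $\vz_0\in\Omega\times\Omega$, we have $\E\|h\|_\infty\le\E|h(\vz_0)|+L<\infty$, and we extend $f$ to $Q$ as $\E h$.

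\emph{The case $n\ge4$.} Let $k=\lfloor n/2\rfloor$, so that $n/k\le5/2$. Take $k$ independent copies of $h$ and put $F=\frac1k\sum_ih_i-f$. Apply Lemma~\ref{lem:two} to $X=\overline F$ and $Y=\|F-\overline F\|_\infty$. Together with Lemma~\ref{lem:sample}, it gives two realizations $F_1,F_2$ and $\tau\in[0,1]$ with $\tau\overline{F_1}+(1-\tau)\overline{F_2}=0$ and
\[
\|\tau F_1+(1-\tau)F_2\|_\infty
\le\tau\|F_1-\overline{F_1}\|_\infty+(1-\tau)\|F_2-\overline{F_2}\|_\infty
\le2L\sqrt{D/k}\le L\sqrt{10D/n}.
\]
Scale the $k$ neurons of $F_1$ by $n\tau/k$ and those of $F_2$ by $n(1-\tau)/k$, and add a zero neuron if $n$ is odd. The resulting network satisfies $\fL\phi_1-f=\tau F_1+(1-\tau)F_2$ and
\[
\frac1n\sum_{i=1}^nq(\vt_i)^2=\frac nk\bigl(\tau^2+(1-\tau)^2\bigr)R^2\le\frac52R^2.
\]

\emph{The case $n\le3$.} Since $\E\overline h=\overline f$, some realization has $|\overline h|\ge|\overline f|$. Pick $c\in[-1,1]$ with $c\overline h=\overline f$, and use $n$ copies of this neuron scaled by $c$. Each has size at most $R$. The error $ch-f$ is $2L$-Lipschitz with mean zero, so $\|ch-f\|_\infty\le2L\le L\sqrt{10D/n}$, because $D\ge2$. Thus \eqref{eq:goal} holds in both cases.
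\end{proof}

The small-scale network is obtained by applying the same theorem to the residual.

\begin{cor}\label{cor}
Suppose that Assumption~\ref{as} holds, and that $r_n=\fL\phi_1-\fN$ is a Barron function at scale $1$ with $\|r_n\|_{\mathcal B_1}>0$. For every $m\ge1$, there is $\phi_2(\vz)=\frac1m\sum_{i=n+1}^{n+m}a_i\sigma(\vw_i\cdot\vz+b_i)$ such that
\[
\sup_{\Omega\times\Omega}|\fL(\phi_1+\phi_2)-\fN|\le\frac{7M\sqrt{2d}\,\|r_n\|_{\mathcal B_1}}{\sqrt m}
\qquad\text{and}\qquad
\frac1m\sum_{i=n+1}^{n+m}q(\vt_i)^2\le3\|r_n\|_{\mathcal B_1}^2.
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm} at scale $1$ to $f=-r_n$, which has the same norm as $r_n$.
\end{proof}

\begin{rmk}
In \cite{hao}, Theorem~1 provides a set $\mathcal A_n$ of networks, and Theorem~2 is stated for its members without the condition $\|r_n\|_{\mathcal B_1}>0$. To recover this form, let $\mathcal A_n$ consist of the networks that have a nonconstant residual and satisfy \eqref{eq:main} for $f=\fN$, with $8$ in place of $7$. The condition is then automatic by \eqref{eq:pos}. The set is nonempty: if the network $\phi_1$ of Theorem~\ref{thm} has constant residual $c$, then $t\phi_1$ has the nonconstant residual $tc-(1-t)\fN$, and it belongs to $\mathcal A_n$ for $t<1$ close to $1$.
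\end{rmk}

\section{Examples}\label{sec:ex}
This section shows why the constant part of the error needs its own step, and what is gained by using only \eqref{eq:lip}.

\subsection{The Laplacian with a cosine activation}
Let $\vA=\bm I$ and $\sigma=-\cos$. Assumption~\ref{as} holds with $M=1$, and
\[
g_{\vt}(\vz)=\varepsilon^{\alpha-2}a\|\vw_{\vx}\|_2^2\cos\bigl((\vw\cdot\vz+b)/\varepsilon\bigr).
\]
Let $\bm\xi$ be a centered Gaussian vector in $\R^d$ with covariance $2\bm I$. The random neuron with $\vw=(\bm\xi,-\bm\xi)$, $b=0$ and $a=\varepsilon^{2-\alpha}(\varepsilon\sqrt\pi)^{-d}\|\bm\xi\|_2^{-2}$ represents $\fN$ and has $\E q^2<\infty$. So all hypotheses of Theorem~\ref{thm} hold for $f=\fN$.

The proof in \cite{hao} takes an arbitrary representing law with nearly minimal $\E q^2$, and asserts a bound on the \emph{expected} uniform error of $n$ independent samples in terms of $\|\fN\|_{\fB}$. No such bound holds here. Let $\rho$ represent $\fN$, and let $p,t\in(0,1)$. With probability $1-p$, draw a neuron from $\rho$ and scale it by $1/(1-p)$. With probability $p$, take $(\pm t^{-5/2},t\bm e_1,0)$ with a fair sign, where $\bm e_1$ is the first coordinate vector. The new law still represents $\fN$, and
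\[
\E q^2=\frac{\E_\rho q^2}{1-p}+pt.
\]
For suitable $\rho$ and $p$, this is as close to $\|\fN\|_{\fB}^2$ as we wish, uniformly in $t$. However, the added neurons have $g_{\vt}(\vz)=\pm\varepsilon^{\alpha-2}t^{-1/2}\cos(tx_1/\varepsilon)$. For fixed $n$ and $\vz\in\Omega\times\Omega$, conditioning on $\vt_1$ and applying Jensen's inequality gives
\[
\E\Bigl|\frac1n\sum_{i=1}^ng_{\vt_i}(\vz)-\fN(\vz)\Bigr|\ge\frac1n\,\E\bigl|g_{\vt_1}(\vz)-\fN(\vz)\bigr|\longrightarrow\infty\qquad\text{as }t\to0.
\]
The contraction argument bounds $\E\sup F$ and $\E\sup(-F)$ for the sampling error $F$. Neither quantity changes when a centered random constant is added to $F$, so they do not control $\E\sup|F|$. The statement of \cite[Theorem~1]{hao} is unaffected, as Theorem~\ref{thm} shows.

\subsection{Variable coefficients}
Unless $\sigma''\equiv0$, Assumption~\ref{as} forces the symmetric part of $\vA$ to be constant. Indeed, fix $\gamma$ with $\sigma''(\gamma)\ne0$. Given $\vx_1,\vx_2$ and $\vv_{\vx}$, take $\vy_1\ne\vy_2$, and choose $\vv_{\vy}$ and $b$ so that $\vv\cdot\vz_1+b=\vv\cdot\vz_2+b=\gamma$. The condition on $P_1$ then gives $\vv_{\vx}^\top(\vA(\vx_1)-\vA(\vx_2))\vv_{\vx}=0$. Our proof has no such restriction.

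\begin{cor}
Suppose that $\vA\in C^1([0,1]^d;\R^{d\times d})$, and that the entries of $\vA$ and $\nabla\cdot\vA$ are $K$-Lipschitz and at most $K$ in absolute value. Let $\sigma\in C^3(\R)$ satisfy $|\sigma'|,|\sigma''|,|\sigma'''|\le S$. Then Theorem~\ref{thm} holds without Assumption~\ref{as}, with $M=KS/2$, provided that $q$ is replaced by
\[
\widetilde q(\vt)=|a|\,\|\vw\|_1(\|\vw\|_1+\varepsilon)^2
\]
in Definition~\ref{def} and in \eqref{eq:main}.
\end{cor}
\begin{proof}
By the product rule for Lipschitz functions, $P_1$ is $KS(\|\vv\|_1^3+\|\vv\|_1^2)$-Lipschitz and $P_2$ is $KS(\|\vv\|_1^2+\|\vv\|_1)$-Lipschitz. Adding these constants and setting $\vv=\vw/\varepsilon$ gives \eqref{eq:lip} for $\widetilde q$. Moreover, $\widetilde q$ behaves like $q$ under scaling and has the same zeros. The proof of Theorem~\ref{thm} used no other property of $q$.
\end{proof}

\section{Conclusion}\label{sec:con}
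We have derived the approximation theorem for MSNNs from an averaging inequality on the cube and a scalar exponential moment bound. Giving all sampled neurons the same size makes the parameter bound deterministic, and mixing two samples removes the constant part of the error. As in \cite{hao}, the result is an existence statement, and the Barron property of the source and of the first residual is a hypothesis. Estimating $\|r_n\|_{\mathcal B_1}$, which determines how much the second scale gains, is left for future work.

\begin{thebibliography}{99}

\bibitem{barron} A.~R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory, 39 (1993), pp.~930--945.

\bibitem{cll} Z.~Chen, J.~Lu, and Y.~Lu, \emph{On the representation of solutions to elliptic PDEs in Barron spaces}, Adv. Neural Inf. Process. Syst., 34 (2021), pp.~6454--6465.

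\bibitem{dudley} R.~M. Dudley, \emph{The sizes of compact subsets of Hilbert space and continuity of Gaussian processes}, J. Funct. Anal., 1 (1967), pp.~290--330.

\bibitem{emww} W.~E, C.~Ma, S.~Wojtowytsch, and L.~Wu, \emph{Towards a mathematical understanding of neural network-based machine learning: what we know and what we don't}, arXiv:2009.10713, 2020.

\bibitem{emw} W.~E, C.~Ma, and L.~Wu, \emph{The Barron space and the flow-induced function spaces for neural network models}, Constr. Approx., 55 (2022), pp.~369--406.

\bibitem{grr} A.~M. Garsia, E.~Rodemich, and H.~Rumsey, Jr., \emph{A real variable lemma and the continuity of paths of some Gaussian processes}, Indiana Univ. Math. J., 20 (1970), pp.~565--578.

\bibitem{gt} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{gonon} L.~Gonon, P.~Grohs, A.~Jentzen, D.~Kofler, and D.~\v{S}i\v{s}ka, \emph{Uniform error estimates for artificial neural network approximations for heat equations}, arXiv:1911.09647, 2019.

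\bibitem{hao} W.~Hao, R.~P. Li, Y.~Xi, T.~Xu, and Y.~Yang, \emph{Multiscale neural networks for approximating Green's functions}, arXiv:2410.18439, 2024.

\bibitem{hoeffding} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963), pp.~13--30.

\bibitem{kallenberg} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, 2002.

\bibitem{kb} J.~M. Klusowski and A.~R. Barron, \emph{Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls}, arXiv:1607.07819, 2016.

\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{pisier} G.~Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp.~V, \'Ecole Polytechnique, 1981.

\bibitem{sonoda} S.~Sonoda, L.~Galimberti, Y.~Xu, I.~Ishikawa, and M.~Ikeda, \emph{Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform}, arXiv:2610.24293, 2026.

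\bibitem{teng} Y.~Teng, X.~Zhang, Z.~Wang, and L.~Ju, \emph{Learning Green's functions of linear reaction-diffusion equations with application to fast numerical solver}, in Mathematical and Scientific Machine Learning, PMLR, 2022, pp.~1--16.

\end{thebibliography}
\end{document}
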